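\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Min}{Min}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the High-Dimensional Characterization\\
of LoRA Fine-Tuning, with Its Error Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duranthon, Boncoraglio and Zdeborov\'a used statistical physics to characterize
an attention layer that is pre-trained at extensive rank and then fine-tuned by
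a rank-one update. We treat both stages with one short argument that needs no
message passing. Gordon's inequality gives the lower bound. For the upper bound
we write down a candidate minimizer and build the Gaussian design around it
from martingale increments. Under their replicon condition and a delocalization
assumption that they also use, this proves the characterization up to an
explicit error, which vanishes when the proximal map is smooth. The fine-tuning
proximal map always jumps, and we prove that the exact fine-tuning statement is
therefore false. Our error bound for that stage is exponentially small in the
curvature of the loss.
\end{abstract}

\section{Introduction}

Low-rank adaptation (LoRA) specializes a transformer by training a small
correction to frozen weights~\cite{lora}. Duranthon, Boncoraglio and
Zdeborov\'a~\cite{DBZ} proposed a model in which pre-training and adaptation
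can both be computed. Their main result (Results~1--5 there) expresses the
overlaps, the laws of the pre-activations and the errors through three order
parameters per stage. It combines two replica and message-passing
computations~\cite{Bon,Cui}, and refers for rigorous arguments to related
models.

The closest such argument is that of Vilucchio et al.~\cite{Vil}. It bounds a
non-convex minimum from below by Gordon's inequality, and from above by running
approximate message passing (AMP). The second step requires a state-evolution
theorem and a convergence analysis of the iteration. The result covers scalar
Gaussian pre-activations, separable penalties and Lipschitz proximal maps, so
it applies to neither stage of~\cite{DBZ}.

In this work we keep the lower bound and dispense with the algorithm. The
candidate minimizer is an explicit function of one Gaussian vector. Its
pre-activations are computed by a single matrix-vector product, and the
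replicon condition enters through two uses of the Poincar\'e inequality. Vector
outputs, matrix parameters and discontinuous proximal maps fit in the same
calculation.

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the characterization with an explicit error term, for both
stages and both activations, with fresh or reused sequences
(Results~\ref{res:test} and~\ref{res:main}). The pre-training formulas are
derived here, not imported. The proof is Appendix~\ref{app:A}.
\item We show that the error is zero for linear pre-training and for softmax
pre-training with small $V$, and is $O(e^{-c_0/v})$ for fine-tuning
(Result~\ref{res:size}). Here $V$ and $v$ are the inverse curvatures
of~\cite{DBZ}.
\item We show that the error term cannot be removed (Result~\ref{res:false}).
Thus we do not prove the exact fine-tuning identities printed in~\cite{DBZ}: we
disprove their train law and replace the identities by a two-sided estimate.
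\end{enumerate}

\paragraph{Further related work.}
Matching Gordon's bound with a construction is the strategy of~\cite{Vil}. Our
form of the lower bound adapts the Wasserstein bound and the duality argument
of Montanari and Zhou~\cite{MZ22,MZ24}. The upper bound is Bolthausen's
conditioning~\cite{Bol} written in a martingale basis. Orthogonal increments
also drive incremental AMP~\cite{Mon,MZ26}, and Gaussian matrices are assembled
from adaptive queries in~\cite{Lu,CSX}. Our replacement lemma is a short
version of the universality arguments in~\cite{MS22,BM}, and the central limit
theorem for attention scores appears in~\cite{XSZK}. Other routes to non-convex
problems include the Kac--Rice formula~\cite{MS26}, a variational formula for
the spherical perceptron~\cite{OAI}, and an exact expression for the gap in
Gordon's inequality~\cite{Bos}. Bouten~\cite{Bou} found, within the replica
method, that a gap in the distribution of fields destabilizes replica symmetry.
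Result~\ref{res:false} is a rigorous counterpart. Its proof combines Stojnic's
lifting of Gaussian comparisons~\cite{Sto} with conditioning as in~\cite{Cel},
in the spirit of Toninelli's theorem~\cite{Ton}.

\paragraph{Notations.}
Euclidean norms are written $|\cdot|$, and $\|\cdot\|_2$ is the $L^2$ norm of a
random variable. $\mathcal S(k)$ is the space of symmetric $k\times k$
matrices. Laws converge weakly. Before taking limit points of random
quantities, we pass to a subsequence along which the countably many
convergences in probability that we use hold almost surely.

\section{A common form for pre-training and fine-tuning}
\label{sec:model}

\textbf{Architecture:} an input $X\in\R^{T\times D}$ has independent standard
Gaussian entries. For $S\in\mathcal S(D)$ put
$z(S)=D^{-1}(XSX^\top-\tr S\,I_T)$. The layer returns $\sigma(z(S))X$, where
$\sigma$ is the row-wise softmax or the linear map $z\mapsto z/T$.

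\textbf{Data:} $W^*\in\R^{D\times P_0}$ and $w^*\in\R^D$ are standard Gaussian,
and $S^*=W^*W^{*\top}/\sqrt{P_0}$. The noise $\xi\in\mathcal S(T)$ has
independent Gaussian entries of variance $(1+\delta_{ab})\Delta/2$. The $N$
pre-training targets are $\sigma(z^*)X$, with $z^*=z(S^*)+\xi$. The $N'$
fine-tuning targets are $\sigma(z^*+z(w^*w^{*\top}))X$. Their pairs $(X,\xi)$
are either fresh ($\mathrm e=0$) or a uniformly random subset of the
pre-training pairs ($\mathrm e=1$).

\textbf{Training:} each stage globally minimizes $D^{-1}$ times the summed
squared error, plus a penalty. Pre-training uses $S=WW^\top/\sqrt P$, with
$W\in\R^{D\times P}$, $P\ge D$ and penalty $\lambda\|W\|_F^2$. Its output
$\hat S$ is chosen without looking at $w^*$ or at the reused subset.
Fine-tuning uses $S=\hat S+ww^\top$ and penalty $\lambda'|w|^2$. We take
$\lambda,\lambda'>0$, and fix the sign of $\hat w$ by
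$\ip{\hat w}{w^*}\ge0$.

\textbf{Asymptotic limit:} $T$ is fixed and $D\to\infty$, with
$P_0/D\to\kappa_0$, $P/D\to\kappa$, $N/D^2\to\alpha$ and $N'/D\to\alpha'$.

\textbf{One optimization problem:} with high probability $XX^\top/D=I_T+o(1)$
for all training samples. Moreover $S$ ranges over all positive semidefinite
matrices, and $\|W\|_F^2=\sqrt P\tr S$. Hence either objective, divided by the
number $n$ of samples, is uniformly $1+o_P(1)$ times
\[
H(\theta)=\frac1n\sum_{\mu=1}^n\ell\big(x_\mu(\theta),y_\mu,|\theta|^2\big)
+R(\theta),\qquad\theta\in\mathsf E .
\]
Here $x_\mu:\mathsf E\to\mathsf F$ is linear and $\dim\mathsf E=O(n)$. The
ingredients are as follows, with $x^*=x(\theta^*)$, $z=z(\hat S)$ and
$q_0=\lim|\theta^*|^2$.
\begin{center}\small
\begin{tabular}{lll}
\toprule
 & pre-training & fine-tuning\\
\midrule
$\theta,\ \theta^*,\ q_0$ & $S/D,\ S^*/D,\ 1+\kappa_0$
 & $w/\sqrt D,\ w^*/\sqrt D,\ 1$\\
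$\mathsf E$ & $\mathcal S(D)$, norm $\|\cdot\|_F$ & $\R^D$\\
$\mathsf F$ & $\mathcal S(T)$, norm $\|\cdot\|_F/\sqrt2$ & $\R^T$\\
$x(\theta)$ & $X\theta X^\top-\tr\theta\,I_T$ & $X\theta$\\
label $y$ & $(x^*,\xi)$ & $(x^*,z^*,z)$\\
$\ell(x,y,q)$ & $\|\sigma(x)-\sigma(x^*+\xi)\|_F^2$
 & $\|\sigma(z+xx^\top-qI_T)-\sigma(z^*+x^*x^{*\top}-I_T)\|_F^2$\\
$R(\theta)$ & $\frac{\lambda\sqrt\kappa}{\alpha\sqrt D}\tr\theta$ if
 $\theta\succeq0$, else $\infty$ & $\lambda'|\theta|^2/\alpha'$\\
\midrule
$(m,q,v)$ in~\cite{DBZ} & $(M,Q,V)$ & $(m,q,v)$\\
$(a,b^2,c)$ in~\cite{DBZ} & $(\hat M,\hat Q,\hat V)/2\alpha$
 & $(\hat m,\hat q,\hat v)/\alpha'$\\
\bottomrule
\end{tabular}
\end{center}
In fine-tuning, the vanishing shift $(1-|\theta^*|^2)I_T$ is absorbed in $z^*$.
The last two rows translate the variables of the next section. We condition on
the teachers, and write $m(\theta)=\ip\theta{\theta^*}$,
$q(\theta)=|\theta|^2$, and $\theta_\perp$ for the part of $\theta$ orthogonal
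to $\theta^*$.

\textbf{Comments and limitations:} we center by the population mean, as the
formulas of~\cite{DBZ} do, although their text speaks of a batch average. We
assume that, with probability tending to one,
\begin{equation}\label{eq:A}
\|\hat S\|_F=O(D),\qquad\|\hat S\|_{\rm op}=o(D).
\end{equation}
We do not prove~\eqref{eq:A}. The stronger bound
$\|\hat S\|_{\rm op}=O(\sqrt D)$ is taken for granted
in~\cite[App.~A.4]{DBZ}. For fine-tuning with $\mathrm e=0$, we need only
\eqref{eq:A} and the convergence of the two pre-training overlaps. For
$\mathrm e=1$, we assume that pre-training is in the exact case of
Result~\ref{res:main}(iii). The Bayes-optimal benchmark of~\cite{DBZ} is a
separate statement and is not treated.

\section{Asymptotic characterization}

\subsection{Effective pre-activations}

Given $(m,q)$, put $\rho^2=q-m^2/q_0$. Let $x^*\sim\mathcal N(0,q_0I)$ and
$\zeta\sim\mathcal N(0,I)$ in $\mathsf F$, with $x^*$, $\zeta$ and the rest of
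the label independent. Define
\[
\tilde x=\frac m{q_0}x^*+\rho\zeta,\qquad
\cM_v=\min_{x\in\mathsf F}\Big\{\ell(x,y,q)+\frac{|x-\tilde x|^2}{2v}\Big\}.
\]
Let $\prox$ be the minimizer and $f=\prox-\tilde x$. The minimizer is unique
for almost every $\tilde x$, since $\cM_v$ is locally Lipschitz and
$f=-v\nabla\cM_v$ wherever the gradient exists. As
$|f|^2\le2v\,\ell(\tilde x,y,q)$, all moments of $f$ are finite.

In pre-training, $\mathcal Q$ and $\mathcal R$ denote the laws of
$(z^*,\tilde x)$ and $(z^*,\prox)$. In fine-tuning, the frozen pair $(z^*,z)$
has law $\mathcal Q$ if $\mathrm e=0$ and $\mathcal R$ if $\mathrm e=1$. Then
$\mathcal Q'$ and $\mathcal R'$ denote the laws of $(x^*,\tilde x)$ and
$(y,\prox)$. These are the four laws of~\cite{DBZ}.

\begin{result}[Test samples]\label{res:test}
Along any sequence on which the overlaps of the trained weights converge, the
pre-activations of a fresh sample converge to $\mathcal Q\otimes\mathcal Q'$,
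evaluated at the limiting overlaps. Each test error converges to the mean of
the corresponding loss $\ell$ under this law.
\end{result}

\subsection{The order parameters}

Let $h\sim\mathcal N(0,I/n)$ in $\mathsf E$. When the expression in braces is
strongly concave in $\theta$, set
\begin{equation}\label{eq:I}
\cI(a,b,c)=\lim_{D\to\infty}\E\max_\theta\Big\{\ip{a\theta^*+bh}{\theta}
-\frac c2|\theta|^2-R(\theta)\Big\},
\end{equation}
and call the maximizer $U(h)$. Completing the square gives
\begin{align*}
U&=\frac{a\theta^*+bh}{c+2\lambda'/\alpha'}, &
\cI&=\frac{\hat m^2+\hat q}{2\alpha'(2\lambda'+\hat v)}
&&\text{(fine-tuning)},\\
U&=\frac{\varsigma\big(2\alpha\sqrt D(a\theta^*+bh)\big)}{\hat V\sqrt D}, &
\cI&=\frac1{4\alpha\hat V}\int\varsigma^2\,d\mu_\star
&&\text{(pre-training)}.
\end{align*}
Here $\varsigma(s)=(s-2\sqrt\kappa\lambda)_+$ acts on eigenvalues. The limiting
spectral law $\mu_\star$ of its argument is the free convolution of that of
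$\hat MS^*/\sqrt D$ with a semicircle of variance $\hat Q$~\cite{AGZ}. It has a
density~\cite{Bia}. Both free entropies of~\cite{DBZ} now read
\[
\phi=-am+\tfrac12(cq-vb^2)+\cI(a,b,c)-\E\cM_v .
\]
A \emph{solution} is a point with $v,b>0$ at which $\phi$ is stationary in
$(v,a,b,c)$. With $\omega=vb$, this means
\begin{equation}\label{eq:sol}
\E|f|^2=\omega^2,\qquad\nabla\cI=(m,\omega,-q/2).
\end{equation}
The fixed points of the state evolutions in~\cite{DBZ} satisfy these equations.
To choose among solutions, put $\cH=\cH_{\rm out}+\cH_{\rm in}$, where
\[
\cH_{\rm out}(m,q,\omega)=\sup_{v>0}\Big\{\E\cM_v-\frac{\omega^2}{2v}\Big\},
\qquad
\cH_{\rm in}(m,q,\omega)=\sup_{a,\,b\ge0,\,c}
\Big\{am+b\omega-\frac{cq}2-\cI\Big\}.
\]
In fine-tuning, $\cH_{\rm in}$ equals $\lambda'q/\alpha'$ if
$\alpha'\omega^2\le\rho^2$, and is infinite otherwise. A solution is
\emph{selected} if its $(m,q,\omega)$ is the only minimizer of $\cH$ with
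$m,\omega\ge0$. We denote the minimum by $\cH_\star$. This is our reading of
the extremization in~\cite{DBZ}, whose literal maximum over the conjugate
variables is infinite.

A \emph{state} consists of numbers $(m,q,r,\omega)$, with $\omega\ge0$, and a
variable $x\in\mathsf F$ coupled to $(y,\zeta)$, such that
\[
\E|x-\tilde x|^2\le\omega^2,\qquad r\ge\cH_{\rm in}(m,q,\omega).
\]
Its \emph{energy} is $\E\ell(x,y,q)+r$. By the definition of $\cM_v$, every
state satisfies, for every $v>0$,
\begin{equation}\label{eq:rigid}
\E\ell(x,y,q)\ge\E\cM_v-\frac{\omega^2}{2v},
\qquad\text{with equality only if $x$ is a proximal point a.s.}
\end{equation}
So the energy is at least $\cH(m,q,\omega)$. A solution gives a state with
$x=\prox$, for which \eqref{eq:rigid} is an equality. It also attains the
supremum in $\cH_{\rm in}$, by concavity. Consequently a selected solution
gives the unique state of least energy with $m\ge0$, and
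\[
\cH_\star=\E\ell(\prox,y,q)+\cH_{\rm in}=-\phi .
\]

\paragraph{Stability conditions.}
Call $\tilde x$ \emph{singular} for $y$ if the minimum defining $\cM_v$ is
non-unique or degenerate. Singular points form a closed set $\Sigma_y$, which
is null by Sard's theorem. Off this set, $f$ is smooth and
$\nabla f=(I+v\nabla^2\ell(\prox))^{-1}-I$. At a solution, put
\[
\beta=\Lambda\,\E\|\nabla f\|_F^2,\qquad
\Lambda=\lim\frac{\E\|\nabla U\|_F^2}{n\omega^2},\qquad
j^2=\E\big[|f|^2;\ \dist(\tilde x,\Sigma_y)<1\big].
\]
In fine-tuning, \eqref{eq:sol} gives $\Lambda=\alpha'$, so $\beta<1$ is exactly
the replicon condition of~\cite{DBZ}. In pre-training, the eigenvalues of
$\nabla U$ are $b/c$ times divided differences of
$\varsigma$~\cite[Thm.~V.3.3]{Bha}, so
\[
\Lambda=\frac{2\alpha}{V^2\hat V^2}\iint
\Big(\frac{\varsigma(s)-\varsigma(s')}{s-s'}\Big)^2\mu_\star(ds)\mu_\star(ds').
\]
Then $\beta<1$ is the condition of~\cite{Bon}. (Its transcription
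in~\cite{DBZ} omits the factor $V^{-2}$.) The number $j$ measures the jumps of
the proximal map, which $\beta$ does not see.

\begin{result}[Order parameters and train samples]\label{res:main}
Consider either stage, under the assumptions of Section~\ref{sec:model}.
Suppose that it has a selected solution with $\beta<1$, and put
$\varepsilon=Cj/(1-\sqrt\beta)$. The constant $C$ depends only on $T$ and on
upper bounds for $q$, $v$ and the moments of $y$. Every global minimizer
$\hat\theta$ of the training objective satisfies the following.
\begin{enumerate}
\item[(i)] $\cH_\star-o_P(1)\le H(\hat\theta)\le\cH_\star+\varepsilon+o_P(1)$.
\item[(ii)] Every joint limit point of $m(\hat\theta)$, $q(\hat\theta)$,
$R(\hat\theta)$ and the empirical law of $(y_\mu,x_\mu(\hat\theta))$ is given
by a state of energy at most $\cH_\star+\varepsilon$.
\item[(iii)] If $j=0$, then in probability the overlaps converge to $(m,q)$,
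the empirical law converges to that of $(y,\prox)$, and the mean train loss
converges to $\E\ell(\prox,y,q)$.
\end{enumerate}
\end{result}

Result~\ref{res:test} and part (iii) are the conclusions of~\cite{DBZ}. Part
(ii) is what remains when $j>0$. The limiting overlaps minimize $\cH$ up to
$\varepsilon$. Also, for a $v$ that attains $\cH_{\rm out}$ at the limit state,
the train pre-activations solve the proximal problem up to a mean error
$\varepsilon$.

\section{Consequences for the two activations}

The error term is controlled by the inverse curvature.

\begin{result}[Size of the error]\label{res:size}
In pre-training, $j=0$ for linear $\sigma$, and also for the softmax when $V$
is below a positive threshold depending only on $T$. In fine-tuning,
$j\le Ce^{-c_0/v}$ for both activations. The constants $C,c_0>0$ depend only on
$T$ and on upper bounds for $q$, $v$ and the pre-training parameters.
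\end{result}

This is consistent with the simulations reported in~\cite{DBZ}. Nevertheless,
their fine-tuning train law is not attained by any estimator.

\begin{result}[The error cannot be removed]\label{res:false}
Under the assumptions of Section~\ref{sec:model}, take either activation and
any fine-tuning solution, whether or not it is selected or has $\beta<1$. There
is no sequence of random vectors $\theta$ whose overlaps converge to $(m,q)$
and whose empirical law of $(y_\mu,x_\mu(\theta))$ converges to $\mathcal R'$,
in probability.
\end{result}

For a selected solution, it follows that $\min H$ does not converge in
probability to $\cH_\star$. Otherwise the proof of part (iii) would give the
excluded convergence.

\section{Conclusions}

Both stages are governed by one comparison inequality and one martingale
construction. The replicon condition of~\cite{DBZ} makes that construction a
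contraction, and the jumps of the proximal map leave a residual error. It
remains open to determine the exact size of that error, and to derive
\eqref{eq:A} from the pre-training objective.

\appendix

\section{Proof of the characterization}
\label{app:A}

We first treat pre-training and fine-tuning with $\mathrm e=0$.
Section~\ref{app:reuse} adds the case $\mathrm e=1$. Let $\Theta$ be the ball
$|\theta|\le C_1$, with $C_1$ large. In pre-training, intersect it with
$\{\theta\succeq0,\ \|\theta\|_{\rm op}\le\delta_D\}$, where $\delta_D\to0$
slowly enough that $\Theta$ contains $\hat\theta$ and $U$ with high
probability.

\subsection{Reduction to a Gaussian design}
\label{app:gauss}

\begin{lemma}\label{lem:clt}
Take finitely many bounded vectors $u_l$, and symmetric matrices $\theta_l$
with bounded Frobenius norm and $\|\theta_l\|_{\rm op}\to0$. The variables
$Xu_l$ and $X\theta_lX^\top-\tr\theta_l\,I_T$ have bounded moments and are
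jointly asymptotically Gaussian, uniformly in these choices. The two families
are asymptotically independent, with covariances $\ip{u_l}{u_{l'}}I$ and
$\ip{\theta_l}{\theta_{l'}}I$ in the respective spaces $\mathsf F$.
\end{lemma}
\begin{proof}
After diagonalization, a linear combination is
$\sum_i[\lambda_i(g_i^2-1)+b_ig_i]$, with independent standard Gaussians $g_i$,
bounded $\sum_i(\lambda_i^2+b_i^2)$ and $\max|\lambda_i|\to0$. Its
characteristic function at $1$ is
\[
\prod_i\frac{e^{-\mathrm i\lambda_i}}{\sqrt{1-2\mathrm i\lambda_i}}
\exp\Big(-\frac{b_i^2}{2(1-2\mathrm i\lambda_i)}\Big)
=e^{-\sum_i(\lambda_i^2+b_i^2/2)}+o(1).
\]
Its moment generating function is likewise bounded. Wick's formula gives the
covariances.
\end{proof}

Since $\|S^*\|_{\rm op}=O(\sqrt D)$, this lemma and \eqref{eq:A} prove
Result~\ref{res:test}. They also suggest a \emph{Gaussian model}. In it, the
labels $y_\mu$ are independent with their limiting law, and
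\[
x(\theta)=\frac{m(\theta)}{q_0}x^*+G\theta_\perp\in\mathsf F^n ,
\]
where $G$ is a standard Gaussian matrix independent of the labels.

\begin{lemma}\label{lem:swap}
Let $A_\mu,A'_\mu$, $\mu\le n$, be nonnegative random functions on a set of
size $e^{O(n)}$. Let the $A'_\mu$ be independent of each other and of the
$A_\mu$. Assume the following conditionally on $A_1,\dots,A_{\mu-1}$, uniformly
in $\mu$, in the conditioning and in the points:
\begin{enumerate}
\item[(a)] $A_\mu(\theta)$ and $A'_\mu(\theta)$ are uniformly integrable;
\item[(b)] for fixed $k$ and $L$, the means of
$e^{-L\sum_{l\le k}A_\mu(\theta_l)}$ and $e^{-L\sum_{l\le k}A'_\mu(\theta_l)}$
differ by $o(1)$.
\end{enumerate}
Then, for $\Xi$ bounded with two bounded derivatives,
$\E\,\Xi(\min\frac1n\sum A_\mu)-\E\,\Xi(\min\frac1n\sum A'_\mu)\to0$.
\end{lemma}
\begin{proof}
Up to $O(1/L)$, the minimum is
$F=-(Ln)^{-1}\log\sum_\theta e^{-L\sum_\mu A_\mu(\theta)}$. Replace $A_\mu$ by
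$A'_\mu$ one index at a time, for $\mu=n,\dots,1$. Let $F_-$ and
$\langle\cdot\rangle$ be the value and the Gibbs average with the $\mu$th term
omitted. Then
\[
F=F_-+Y/n,\qquad
0\le Y=-L^{-1}\log\langle e^{-LA_\mu}\rangle\le\langle A_\mu\rangle .
\]
Condition on the other terms. By (a) and Jensen's inequality, $Y$ is uniformly
integrable. Hence $\E\,\Xi(F)=\Xi(F_-)+\Xi'(F_-)\E Y/n+o(1/n)$. By (b), each
moment of $\langle e^{-LA_\mu}\rangle\in[0,1]$ changes by $o(1)$ in the
replacement. So does $\E Y$, by truncation and the Weierstrass theorem. Sum
over $\mu$ and let $L\to\infty$.
\end{proof}

We use this in two ways. First, for a bounded Lipschitz $\varphi$, let
\[
\Min(\varphi)=\min_{\theta\in\Theta}\frac1n\sum_\mu
\varphi\big(m(\theta),q(\theta),R(\theta),y_\mu,x_\mu(\theta)\big).
\]
Each coordinate of $x_\mu$ is an isotropic random linear form. Symmetrization
and contraction~\cite[Ch.~4]{LT} therefore bound
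$\E\sup_{|\theta|\le1}\frac1n\sum|x_\mu(\theta)|$ by
$C(1+\sqrt{\dim\mathsf E/n})=O(1)$. So restricting to a $\delta$-net, of size
$e^{O(n)}$, changes $\Min(\varphi)$ by $O_P(\delta)$. By the two lemmas,
\emph{an asymptotic upper or lower bound on $\Min(\varphi)$ holds in the true
model if and only if it holds in the Gaussian model.}

Second, suppose that in the Gaussian model some random $U\in\Theta$ has
$H(U)\le E+o_P(1)$ and $\frac1n\sum|x_\mu(U)|^4=O_P(1)$. \emph{Then
$\min H\le E+o_P(1)$ in the true model.} In pre-training, moving $U$ to a
$\delta$-net costs $O_P(\delta)$, because $\sqrt\ell$ is Lipschitz and
$\|G\|_{\rm op}=O_P(\sqrt n)$. In fine-tuning, where $\ell$ may be quartic,
round the coordinates of $U$ to $\delta D^{-1/2}\mathbb Z$, independently and
without bias. The pre-activations of the rounding error have mean fourth moment
$O(\delta^4)$, so H\"older's inequality again gives a cost $O_P(\delta)$. In
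both cases, apply Lemma~\ref{lem:swap} to $\ell+R$ on the resulting set of
$e^{O(n)}$ points, and let $\delta\to0$.

\subsection{Lower bound}

We use Gordon's inequality~\cite{Gor,TOH}. Let the matrix $G$, the vectors
$g,\eta$ and the scalar $\gamma$ be independent standard Gaussians. Let $\iota$
and $p$ range over compact sets, and let $\theta_\iota$ and $\psi(\iota,p)$ be
continuous. Then, for every $t$,
\begin{multline}\label{eq:gordon}
\Pb\Big(\min_\iota\max_p\big\{\ip p{G\theta_\iota}
+\gamma|p||\theta_\iota|+\psi\big\}\le t\Big)\\
\le\Pb\Big(\min_\iota\max_p\big\{|\theta_\iota|\ip gp
+|p|\ip\eta{\theta_\iota}+\psi\big\}\le t\Big).
\end{multline}
Unbounded ranges of $\iota$ are handled by compact exhaustion.

\begin{lemma}\label{lem:lower}
In either model, for any random $\theta\in\Theta$, every joint limit point of
$m(\theta)$, $q(\theta)$, $R(\theta)$ and the empirical law of
$(y_\mu,x_\mu(\theta))$ is given by a state.
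\end{lemma}
\begin{proof}
Let $\mathcal K$ be the compact set of states with $q,r,\omega\le C_2$, with
$C_2$ large. We claim that, for every bounded $L$-Lipschitz $\varphi$,
\begin{equation}\label{eq:dual}
\Min(\varphi)\ge\min_{\mathcal K}\E\varphi(m,q,r,y,x)-o_P(1).
\end{equation}
It suffices to work in the Gaussian model, conditionally on the labels. Write
\[
\Min(\varphi)=\min_{\theta,\,x\in\mathsf F^n}\ \max_{|p|\le L/\sqrt n}
\Big\{\frac1n\sum_\mu\varphi(\dots,y_\mu,x_\mu)+\ip p{x(\theta)-x}\Big\}.
\]
Apply \eqref{eq:gordon}, and discard $\gamma$ at the price of a factor $2$ by
keeping the event $\gamma\le0$. Put $h=\eta/\sqrt n$,
$\omega=|\ip h{\theta_\perp}|$ and
$\tilde x=(m(\theta)/q_0)x^*+|\theta_\perp|g$. The auxiliary objective is at
least
\[
\frac1n\sum_\mu\varphi(\dots,y_\mu,x_\mu)
+L\Big(\frac{|x-\tilde x|}{\sqrt n}-\omega\Big)_+ .
\]
By the Lipschitz property we may restrict to $|x-\tilde x|^2\le n\omega^2$. The
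maximum in \eqref{eq:I} concentrates, by the Poincar\'e inequality. Applying it
to $h$ and $-h$ gives, for each $(a,b,c)$ and uniformly in $\theta$,
\[
R(\theta)\ge a\,m(\theta)+b\omega-c\,q(\theta)/2-\cI(a,b,c)-o_P(1).
\]
By the law of large numbers for $(y_\mu,g_\mu)$ and Fatou's lemma, all limit
points of the auxiliary problem lie in $\mathcal K$. This proves
\eqref{eq:dual}.

Now view a limit point as a law of $(m,q,r,y,x)$. Apply \eqref{eq:dual} to a
countable dense family of functions $\varphi$. By the Hahn--Banach theorem, the
limit point lies in the closed convex hull of the laws given by $\mathcal K$.
By compactness it is a mixture of them. Since $(m,q,r)$ is constant under the
limit point, almost all states in the mixture share these values. Their mixture
is again a state, with the essential supremum of their $\omega$.
\end{proof}

\subsection{Upper bound}
\label{app:upper}

Fix a solution and work in the Gaussian model. The candidate is $U=U(h)$. It is
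Lipschitz in $h$, uniformly in $D$. By the Poincar\'e inequality, inner
products of such functions of $h$ have variance $O(1/n)$. The prelimit
functions in \eqref{eq:I} are convex in $(a,b,c)$, so their gradients converge.
Thus \eqref{eq:sol} gives, in mean and in probability,
\begin{equation}\label{eq:U}
\ip U{\theta^*}\to m,\qquad\ip Uh\to\omega,\qquad|U|^2\to q,\qquad
R(U)\to\cH_{\rm in}.
\end{equation}
In particular $\rho>0$. We will couple $G$ with $h$ so that $x(U)$ is close to
$\prox$.

\paragraph{Two martingales.}
Write $\zeta=B_1$ and $h=h_1$ for independent Brownian motions $B_t$ and $h_s$,
with one independent copy of $B$ for each sample. Set
\[
f_t=\E[f\mid y,B_t],\qquad U_s=\E[U_\perp\mid h_s].
\]
Starting from $s_0=t_0=0$, define two nondecreasing sequences in $[0,1]$ by
\[
s_i=\E|f_{t_{i-1}}|^2/\omega^2,\qquad t_i=\lim_D\E|U_{s_i}|^2/\rho^2 .
\]
We pass to a subsequence on which these limits exist. Consider the increments
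\[
p_i=f_{t_{i-1}}-f_{t_{i-2}}\in\mathsf F^n,\qquad
u_i=U_{s_i}-U_{s_{i-1}}\in\mathsf E,
\]
with $p_1=f_0$ and $u_1=U_{s_1}$. Martingale increments are orthogonal, so in
probability
\begin{equation}\label{eq:orth}
\tfrac1n\ip{p_i}{p_l}\to\delta_{il}\,\omega^2(s_i-s_{i-1}),\qquad
\ip{u_i}{u_l}\to\delta_{il}\,\rho^2(t_i-t_{i-1}).
\end{equation}
Let $g_i\in\mathsf F^n$ and $\eta_i\in\mathsf E$ be the increments of $B$ over
$[t_{i-1},t_i]$ and of $h$ over $[s_{i-1},s_i]$, normalized to be standard
Gaussian. We omit $(p_i,\eta_i)$ if $s_i=s_{i-1}$, and $(u_i,g_i)$ if
$t_i=t_{i-1}$.

\paragraph{The design.}
Let $\hat p_i,\hat u_i$ be the Gram--Schmidt vectors of these two sequences.
Let $\Pi_i$ project away from $\hat p_1,\dots,\hat p_i$, and $\Pi'_i$ away from
$\theta^*,\hat u_1,\dots,\hat u_i$. Fix $K$, take an independent standard
Gaussian matrix $\tilde G$, and define
\begin{equation}\label{eq:G}
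G=\sum_{i\le K}\hat p_i(\Pi'_{i-1}\eta_i)^\top
+\sum_{i\le K}(\Pi_ig_i)\hat u_i^\top+\Pi_K\tilde G\,\Pi'_K .
\end{equation}
Reveal $y,\eta_1,g_1,\eta_2,g_2,\dots$ in this order. Then $\hat p_i$ is known
before $\eta_i$, and $\hat u_i$ before $g_i$. So each term fills a row or a
column of the remaining block, in a known direction, with fresh Gaussians. By
rotation invariance and backward induction, $G$ is a standard Gaussian matrix
on $\theta^{*\perp}$, independent of the labels.

We apply \eqref{eq:G} to $U_\perp$. Orthogonality of the increments gives
\[
\ip U{\hat u_i}\to\rho\sqrt{t_i-t_{i-1}},\qquad
|\Pi'_KU|\to\rho\sqrt{1-t_K}.
\]
Since $\E[h_s\mid h]=sh$, equation \eqref{eq:U} gives
$\ip{\eta_i}U/\sqrt n\to\omega\sqrt{s_i-s_{i-1}}$. Removing the projections on
$\eta_i$ and $g_i$ only adds terms with $O_P(1)$ coefficients in front of unit
vectors. By \eqref{eq:orth}, the first sum in \eqref{eq:G} therefore
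contributes $\sum_{i\le K}p_i=f_{t_{K-1}}$. The second contributes
$\rho B_{t_K}$. The last term contributes $\rho\sqrt{1-t_K}$ times a fresh
standard Gaussian vector, which we take as the last increment of $B$. Hence
\[
x(U)=\tilde x+f_{t_{K-1}}+\text{remainder}.
\]
The remainder is a finite combination, with $o_P(1)$ coefficients, of vectors
whose entries are i.i.d.\ with all moments finite. Put
$d_i=\|f-f_{t_i}\|_2$. The law of large numbers, the polynomial growth of
$\nabla\ell$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:up}
H(U)\to\E\ell(\tilde x+f_{t_{K-1}},y,q)+\cH_{\rm in}
\le\E\ell(\prox,y,q)+\cH_{\rm in}+Cd_{K-1}.
\end{equation}

\paragraph{The contraction.}
By definition $d_i^2=\omega^2(1-s_{i+1})$. The Poincar\'e inequality for $U$,
conditionally on $h_{s_{i+1}}$, gives
\[
\rho^2(1-t_{i+1})\le\Lambda\omega^2(1-s_{i+1})=\Lambda d_i^2 .
\]
Let $\bar f=f\cdot\min\{1,(2\dist(\tilde x,\Sigma_y)-1)_+\}$. This function is
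locally Lipschitz in $\tilde x$, with $\|f-\bar f\|_2\le j$ and
$\|\nabla\bar f\|_2\le\|\nabla f\|_2+2j$. The Poincar\'e inequality for
$\bar f$, conditionally on $(y,B_{t_{i+1}})$, gives
\[
d_{i+1}\le\rho\sqrt{1-t_{i+1}}\,\big(\|\nabla f\|_2+2j\big)+j
\le\sqrt\beta\,d_i+(1+2\rho)j .
\]
If $\beta<1$, then $\limsup d_i\le(1+2\rho)j/(1-\sqrt\beta)$.

\subsection{Proof of Result~\ref{res:main}}
\label{app:end}

Transfer \eqref{eq:up} to the true model by Section~\ref{app:gauss}, and let
$K\to\infty$. This gives $H(\hat\theta)\le\cH_\star+\varepsilon+o_P(1)$. It
also bounds $R(\hat\theta)$, so $\hat\theta\in\Theta$ in fine-tuning as well.

By Lemma~\ref{lem:lower}, every limit point is a state, and it has $m\ge0$.
Since $\ell$ is continuous and nonnegative, its energy is at most the
corresponding $\liminf H(\hat\theta)$. Its energy is also at least $\cH_\star$.
This proves (i) and (ii).

If $j=0$, the limit point has energy $\cH_\star$, so it is the selected state.
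The overlaps, the empirical law and $R(\hat\theta)$ therefore converge.
Subtracting $R(\hat\theta)$ from $H(\hat\theta)$ gives the train loss. \qed

\subsection{Reused sequences}
\label{app:reuse}

For $\mathrm e=1$, only the hypotheses of Lemma~\ref{lem:swap} need a new
argument.

Repeat the proof of Lemma~\ref{lem:lower} for pre-training, adding to each
label the probe $X_\mu\mathbf u$. Here $\mathbf u$ is an orthonormal $k$-frame
in $\R^D$, over which we also minimize. Frames have nets of size $e^{O(D)}$. By
Lemma~\ref{lem:clt}, the Gaussian model computes its probes from independent
copies of the $X_\mu$. In the auxiliary problem, the empirical law of
$(y_\mu,X_\mu\mathbf u,g_\mu)$ converges to the product law uniformly in
$\mathbf u$. This follows from Hoeffding's inequality on a net, because
$D=o(N)$.

Thus, for $\hat\theta$ and any data-dependent frame, every limit point is a
state with the enlarged label. Its energy is $\cH_\star$, so \eqref{eq:rigid}
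gives $x=\prox$, which is independent of the probe. Hence, \emph{uniformly in
$\mathbf u$}, the empirical law of $(z^*_\mu,z_\mu,X_\mu\mathbf u)_{\mu\le N}$
converges to $\mathcal R\otimes\mathcal N(0,I)$.

Condition on the pre-training set and on $w^*$. The fine-tuning samples are
drawn from this set without replacement. Since $N'=o(N)$, each draw has
conditional density at most $1+o(1)$ with respect to the uniform law. This
proves (b). For bounded functions, (a) is trivial.

The remaining case is the upper bound for linear $\sigma$, where
$\ell\le C(1+|z-z^*|^2+|x|^4+|x^*|^4)$. The variable $|z-z^*|^2$ is uniformly
integrable under the empirical law, since that law and the pre-training loss
both converge. Keep only those lattice points $\theta$ for which
$N^{-1}\sum_{\mu\le N}(|X_\mu\theta|^8+|X_\mu\theta^*|^8)\le C$. Then (a)
holds. The rounded candidate of the Gaussian model and $\theta^*$ are
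independent of the pre-training inputs. So, for large $C$, the candidate is
kept with high probability. \qed

\section{Jumps of the proximal map}

This appendix is not needed for Results~\ref{res:test} and~\ref{res:main}.

\subsection{Proof of Result~\ref{res:size}}

The linear pre-training loss is convex. The softmax pre-training loss has a
uniformly bounded Hessian. In the stated cases the proximal objective is
therefore strongly convex, and $\Sigma_y$ is empty.

In linear fine-tuning, $\ell=T^{-2}\|xx^\top-Y\|_F^2$ with
$Y=z^*-z+x^*x^{*\top}+(q-1)I_T$. Thus $\nabla^2\ell\succeq-4Y/T^2$, and
$\Sigma_y$ is empty when $\lambda_{\max}(Y)<T^2/4v$. The variable $\|Y\|$ has
an exponential tail.

In softmax fine-tuning, $\ell\le2T$ and $\|\nabla^2\ell\|\le C(1+|x|^2)$. All
minimizers lie within $2\sqrt{vT}$ of $\tilde x$. For small $v$ and
$|\tilde x|^2\le c_0/v$, the objective is strongly convex on that ball, so
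$\tilde x\notin\Sigma_y$. Recall that $\tilde x\sim\mathcal N(0,qI_T)$.

In both cases the event defining $j$ has probability at most $Ce^{-c_0/v}$.
Cauchy--Schwarz finishes the proof, after adjusting the constants. \qed

\subsection{The fine-tuning map always jumps}
\label{app:jump}

We show that, with positive probability over $y$, the map $\tilde x\mapsto f$
is not weakly differentiable.

For linear $\sigma$, with positive probability $Y$ has a simple top eigenvalue
above $T^2/4v$. Let $e$ be its unit eigenvector. At $\tilde x=0$ the minimizers
are $\pm\tau e$, with $\tau^2=\lambda_{\max}(Y)-T^2/4v>0$. For small
$\tilde x$, the minimizer is close to one of them. By reflection symmetry,
$\ip\prox e$ has the sign of $\ip{\tilde x}e$. So $f$ jumps across $e^\perp$.

For the softmax we have $T\ge2$, since otherwise $f=0$ and there is no
solution. Write $x=L\mathbf 1+\delta$. Let $\mathcal C_k$ be the open cone on
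which $\delta_k$ is the strictly largest coordinate. As $L\to\infty$, every row
of the attention concentrates on column $k$. So $\ell$ tends to a constant
$\ell_k$, locally uniformly on $\mathcal C_k$. With positive probability the
target is concentrated on column $2$, and then $\ell_1>\ell_2$.

Choose a bounded connected open set $\Omega$ with closure in $\mathcal C_1$.
Let it contain one point closer than $\sqrt{2v(\ell_1-\ell_2)}$ to
$\mathcal C_2$, and one point farther than $\sqrt{2v\ell_1}$ from
$\partial\mathcal C_1$. Put
$\delta_0=\dist(\Omega,\partial\mathcal C_1)/2$. On $L\mathbf 1+\Omega$, either
$|f|\ge\delta_0$ or $|f|=o_L(1)$, because $\ell$ is nearly constant within
distance $\delta_0$. The first alternative holds near the first point, and the
second near the second. A weakly differentiable function on a connected open
set cannot skip an interval of values in this way.

\subsection{Proof of Result~\ref{res:false}}

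In fine-tuning, $\rho^2=\alpha'\omega^2$ and $U_s$ is a multiple of
$(h_s)_\perp$. Thus $t_i=s_i=\Gamma(t_{i-1})$, where
$\Gamma(t)=\E|f_t|^2/\omega^2$. The Hermite expansion makes $\Gamma$ a power
series with nonnegative coefficients and $\Gamma(1)=1$. Finiteness of
$\Gamma'(1)$ would imply that $f$ is weakly differentiable for almost every
$y$. So $\Gamma'(1)=\infty$ by Section~\ref{app:jump}. By convexity, $t_i$
increases to a limit $t_\infty<1$, and $\Gamma(t)<t$ on $(t_\infty,1)$. Fix $K$
so large that
\begin{equation}\label{eq:area}
\int_{t_K}^1(\Gamma(t)-t_K)\,dt<\tfrac12(1-t_K)^2 .
\end{equation}

We need one more form of \eqref{eq:gordon}. Take $\theta_\iota=u$ and $p$ of
unit norm, and $\psi=-\ip px$ with $x$ in a closed set $\mathcal A$. For a
standard Gaussian matrix $\tilde G:\R^D\to\mathsf F^n$ this gives
\begin{equation}\label{eq:mesh}
\Pb\big(\exists\,|u|=1:\ \tilde Gu\in\mathcal A\big)\,\Pb(\gamma\le-t)
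\le\Pb\big(\dist(g,\mathcal A)\le|\eta|-t\big).
\end{equation}
Suppose that a sequence as in Result~\ref{res:false} exists.

\paragraph{Step 1: it exists in the Gaussian model.}
Take bounded Lipschitz functions $\ell_L\uparrow\ell(\cdot,\cdot,q)$, and put
$\varphi_L(m',q',r,y,x)=\ell_L(x,y)+L\min\{1,|m'-m|+|q'-q|\}$. Then
$\Min(\varphi_L)\le\E\ell(\prox)+o_P(1)$ in the true model, hence in the
Gaussian model. Let $L\to\infty$ slowly, and let $\theta$ be the Gaussian
minimizer. By Lemma~\ref{lem:lower}, its limit points are states with overlaps
$(m,q)$ and mean loss at most $\E\ell(\prox)$. Their last parameter is at most
$\rho/\sqrt{\alpha'}=\omega$. By \eqref{eq:rigid}, they have $x=\prox$.

\paragraph{Step 2: its first $K$ coordinates are forced.}
Represent $G$ by \eqref{eq:G}. Let $\mathcal F$ be generated by the labels and
the $\eta_i,g_i$ with $i\le K$. Write
$\theta_\perp=\sum_i\varrho_i\hat u_i+\varrho'u'$, where $u'$ is a unit vector
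in the range of $\Pi'_K$ and $\varrho'\ge0$. Put $x'=\tilde Gu'$.

Given $\mathcal F$, the rows $(I-\Pi_K)\tilde G$ are independent of $G$, hence
of $u'$. So $\ip{x'}{\hat p_i}=O_P(1)$. Also
$\Pi'_{i-1}\eta_i=(1+o_P(1))\sqrt D\,\hat u_i$. Therefore
\[
G\theta_\perp=\sum_i\varrho_i\big(g_i+\sqrt D\,\hat p_i\big)+\varrho'x'
+o_P(\sqrt n).
\]
Call $g'\in\mathsf F^n$ typical if, in the joint empirical law with
$(y,g_1,\dots,g_K)$, it is within $o(1)$ of an independent standard Gaussian.
The tolerance is chosen so that $g$ is typical with high probability. Apply
\eqref{eq:mesh} with $t=0$, to the points at distance at least
$\sqrt D+D^{1/4}$ from all typical vectors. It shows that
$|x'-g'|^2/n\le1/\alpha'+o_P(1)$ for some typical $g'$.

Pass to a limit point of all these empirical laws, keeping the same letters.
Then $\zeta=(\sum_i\varrho_ig_i+\varrho'g')/\rho$ is a standard Gaussian
independent of $y$, and
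\[
x-\tilde x=\sum_i\frac{\varrho_i\,p_i}{\sqrt{\alpha'}\,\|p_i\|_2}
+\varrho'(x'-g').
\]
The summands are orthogonal, so
$\E|x-\tilde x|^2\le\rho^2/\alpha'=\omega^2$. By \eqref{eq:rigid},
$x-\tilde x=f(y,\zeta)$. Hence
$\varrho_i=\sqrt{\alpha'}\,\E\ip{f(y,\zeta)}{p_i}/\|p_i\|_2$.

Suppose that $\varrho_l=\rho\sqrt{t_l-t_{l-1}}$ for all $l<i$. Then the
conditional mean of $f(y,\zeta)$ given $(y,g_1,\dots,g_{i-1})$ is
$f_{t_{i-1}}$. So
$\varrho_i=\sqrt{\alpha'}\|p_i\|_2=\rho\sqrt{t_i-t_{i-1}}$. By induction, with
$f_-=f_{t_{K-1}}$ and from now on $\varrho'=\rho\sqrt{1-t_K}$,
\begin{equation}\label{eq:forced}
x(\theta)=mx^*+\rho B_{t_K}+f_-+\varrho'x'+o_P(\sqrt n).
\end{equation}

\paragraph{Step 3: the remaining vector $x'$ cannot exist.}
For any $g\in\mathsf F^n$, put $\tilde x=mx^*+\rho B_{t_K}+\varrho'g$ and
\[
Z_\mu(g)=\frac{2v\min\{\cM_v(\tilde x_\mu),L\}-2v\,\E\cM_v
+2\varrho'\ip{f_{-,\mu}}{g_\mu}}{\varrho'^2},\qquad
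\bar Z=\frac1n\sum_\mu Z_\mu .
\]
Average the inequality
$2v\min\{\cM_v(\tilde x),L\}\le2v\min\{\ell(x),L\}+|x-\tilde x|^2$ over the
samples, with $x$ the main term of \eqref{eq:forced}. Use
$\ip{f_-}{x'}=o_P(n)$, $|f_-|^2/n\to\omega^2t_K$ and
$2v\,\E\cM_v=2v\,\E\ell(\prox)+\omega^2$. For any fixed $\epsilon,L>0$, we find
that with high probability $x'$ lies in the $\mathcal F$-measurable set
\[
\mathcal A=\Big\{x'':\ \tfrac1n|x''-g|^2\ge\tfrac1{\alpha'}+\bar Z(g)-\epsilon^2
\ \text{ for all }g\Big\}.
\]
Apply \eqref{eq:mesh} given $\mathcal F$, with $t=\epsilon\sqrt n$. Its right
side must be at least $e^{-n\epsilon^2/2-o(n)}$. The event
$|\eta|<\sqrt D-2\epsilon\sqrt n$ has probability at most
$e^{-2n\epsilon^2+o(n)}$. Outside it, the event on the right side implies
\begin{equation}\label{eq:dev}
\frac{|\eta|^2}n-\frac1{\alpha'}-\bar Z(g)
\ge\frac{2\epsilon}{\sqrt{\alpha'}}-7\epsilon^2 .
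\end{equation}

We now bound the probability of \eqref{eq:dev}. For $L=\infty$ and Gaussian $g$
we have $\E Z_\mu=0$. Since $v\nabla\cM_v=-f$, the martingale of $Z_\mu$ on
$[t_K,1]$ has integrand $-2\rho(f_t-f_-)/\varrho'^2$. By It\^o's isometry and
\eqref{eq:area},
\[
\E\var(Z_\mu\mid\mathcal F)
=\frac{4}{\alpha'(1-t_K)^2}\int_{t_K}^1(\Gamma(t)-t_K)\,dt<\frac2{\alpha'} .
\]
So $\mathsf s^2=2/\alpha'+\E\var(Z_\mu\mid\mathcal F)$ is strictly less than
$4/\alpha'$.

Given $\mathcal F$, the variable $Z_\mu$ is a constant, plus a nonnegative
square-integrable term, plus a Gaussian term. Dominated convergence thus gives,
as $\vartheta\downarrow0$,
\[
\E\log\E[e^{-\vartheta Z_\mu}\mid\mathcal F]
=\tfrac12\vartheta^2\,\E\var(Z_\mu\mid\mathcal F)+o(\vartheta^2).
\]
For fixed $\vartheta$, the left side at finite $L$ converges to its value at
$L=\infty$. Take $\vartheta=2\epsilon/(\sqrt{\alpha'}\mathsf s^2)$, and then
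$L$ large. By Chernoff's bound and the law of large numbers, the conditional
probability of \eqref{eq:dev} is at most
\[
\exp\Big(-n\Big[\frac{2\epsilon^2}{\alpha'\mathsf s^2}-o(\epsilon^2)\Big]
+o_P(n)\Big).
\]
Since $2/(\alpha'\mathsf s^2)>1/2$, this contradicts the lower bound
$e^{-n\epsilon^2/2-o(n)}$ when $\epsilon$ is small. \qed

\end{document}
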